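\documentclass{autart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pri}{\mathbf{\Theta}_0}
\newcommand{\tht}{\theta_\mathrm{tr}}
\newcommand{\Jn}{J_\mathrm{nom}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sn}[1]{\lvert #1\rvert_{\Theta}}

\begin{document}

\begin{frontmatter}

\title{Certainty equivalence in targeted exploration of stable systems: a sharp log-squared law for arbitrary goals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much more an experiment can cost when the system is unknown and subject to energy-bounded disturbances than when it is designed for a known, undisturbed system. The goal of the experiment is arbitrary, e.g., a parameter accuracy or a controller that meets a given specification. For linear systems with a compact convex prior set of stable models, the least input energy that guarantees the goal lies between the energy of the most expensive nominal design and $\kappa^2(6+\ln n)^2$ times this energy. Here, $n-1$ is the number of regressors plus outputs, and $\kappa\geq1$ is a gain that equals one if only the input matrix is uncertain. For each fixed bound on $\kappa$, this factor is sharp as $n\to\infty$, including its leading constant. It is achieved by an adaptive strategy that only runs nominal designs, whereas predetermined inputs can lose a factor of order $n/\ln n$. In the limit of large disturbance energy, the same bound holds for incrementally exponentially stable Lipschitz systems that are linear in the parameters, and also for the duration of experiments with bounded inputs.
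\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
The cheapest experiment for a control task depends on the system that the experiment is meant to reveal~\cite{bombois,rojas}. The usual remedy is \emph{certainty equivalence}: the input is designed as if the current estimate were exact, and it is redesigned as data arrive. With stochastic noise and smooth objectives, this is asymptotically optimal because the estimate converges~\cite{gerencser,wagenmaker}. The argument fails if only an energy bound on the disturbances is known. Such a disturbance can imitate a wrong model throughout the experiment, so the estimate need not converge.

Targeted exploration under energy-bounded disturbances was formulated by Venkatasubramanian, K\"ohler, Cannon and Allg\"ower~\cite{source}. Their semidefinite program yields a multi-sine input that is sufficient for an ellipsoidal parameter accuracy, provided that transients vanish and the initial uncertainty is small. They name dual control as an application, and they leave conservatism and scalability open. More recently, offline inputs for a prescribed accuracy under pointwise bounds have been designed in~\cite{shakouri}, and online inputs that do not degrade a data-based control certificate in~\cite{wang}. For stabilization, exact noise limits of scalar systems are given in~\cite{peregudin1}, and short experiments are compared with a plant-informed oracle in~\cite{peregudin2}, with constants that depend on the dimensions and on the spectrum. These results concern particular goals or certificates. They do not determine what robust exploration must cost for a general control specification.

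In this paper, we answer this question in terms of the \emph{nominal} design problem, in which the system is known and no disturbance occurs. Let $\Jn$ be the largest nominal cost over the prior set, and let $J^*$ be the least cost with which any strategy guarantees the goal. For linear systems, a compact convex prior set of stable models and input energy as the cost, we prove that
\begin{equation}\label{eq:intro}
\Jn\;\leq\;J^*\;\leq\;\kappa^2(6+\ln n)^2\,\Jn .
\end{equation}
Nothing is assumed about the goal. In particular, it need not be convex or admit a common Lyapunov function. The prior set need not be small, and it enters the factor only through the gain $\kappa$ in~\eqref{eq:kappa}. For large disturbance energies, the bound extends to incrementally exponentially stable Lipschitz systems that are linear in the parameters, and to input constraints. We also construct linear examples in which $J^*/\Jn$ is $(1-o(1))\kappa^2\ln^2n$. Hence, \eqref{eq:intro} gives the worst-case price of uncertainty and disturbances exactly to leading order in $n$.

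Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelim} introduces nominal experiments. Section~\ref{sec:exploration} derives the strategy and its guarantee, and discusses the ideas that we borrow from learning theory. Section~\ref{sec:examples} contains the lower bounds. Proofs that are not given in the text are in the appendices.

\section{Problem statement}\label{sec:problem}
\textbf{Notation:} The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_\mathrm{F}$. For a sequence $v$, we write $\|v\|^2=\sum_k\|v_k\|^2$. The $i$th unit vector is $e_i$, and $H_n=\sum_{j=1}^n1/j\leq1+\ln n$.

\subsection{Setting}
Consider the system
\begin{equation}\label{eq:sys}
y_k=\tht\,\phi(x_k,u_k)+w_k,\qquad x_{k+1}=f(x_k,u_k,y_k),\qquad x_0=0,
\end{equation}
with known maps $f$ and $\phi$ and an unknown matrix $\tht\in\R^{n_\mathrm{y}\times n_\phi}$. The input $u_k$ lies in a set $\mathcal{U}\subseteq\R^{n_\mathrm{u}}$ with $0\in\mathcal U$. The output $y_k$ is measured after $u_k$ is applied, so the state $x_k$ and the regressor $\phi_k:=\phi(x_k,u_k)$ are known. We set
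\[
n:=n_\mathrm{y}+n_\phi+1 .
\]
The choice $\phi=[x^\top\;u^\top]^\top$, $f=y$ and $\tht=[A_\mathrm{tr}\;B_\mathrm{tr}]$ gives the system studied in~\cite{source},
\begin{equation}\label{eq:lin}
x_{k+1}=A_\mathrm{tr}x_k+B_\mathrm{tr}u_k+w_k .
\end{equation}
If $x_k$ stores past inputs and outputs, then \eqref{eq:sys} covers finite impulse response models and linear or nonlinear ARX models.

\begin{assum}\label{a:noise}
The disturbances satisfy $\|w\|^2\leq\gamma$ for a known $\gamma>0$.
\end{assum}
\begin{assum}\label{a:prior}
The matrix $\tht$ lies in a known compact convex set $\Pri$.
\end{assum}
\begin{assum}\label{a:stable}
The maps $f$ and $\phi$ are globally Lipschitz and vanish at the origin. There are $c_\mathrm{s}>0$ and $\rho\in(0,1)$ such that, for every $\theta\in\Pri$, any two trajectories with parameter $\theta$ and arbitrary initial states satisfy
\begin{equation}\label{eq:iss}
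\|x_k-x_k'\|\leq c_\mathrm{s}\rho^k\|x_0-x_0'\|+c_\mathrm{s}\sum_{j<k}\rho^{k-1-j}\big(\|u_j-u_j'\|+\|w_j-w_j'\|\big).
\end{equation}
\end{assum}
We call $(\tht,w)$ \emph{admissible} if it satisfies Assumptions~\ref{a:noise} and~\ref{a:prior}.

\begin{rem}
For~\eqref{eq:lin}, compactness shows that Assumption~\ref{a:stable} holds exactly if every matrix $A$ in the prior set is Schur stable. This is stronger than stability of $A_\mathrm{tr}$ alone. A feedback that stabilizes the whole prior set can be absorbed into $\phi$, in which case $u$ is the added excitation.
\end{rem}

\textbf{Exploration goal:} A goal is a nonempty set $\mathcal{D}$ of decisions together with sets $\mathcal{S}_d\subseteq\Pri$, $d\in\mathcal D$. The set $\mathcal S_d$ contains the models for which $d$ is acceptable. The experiment has to return a decision $d$ with
\begin{equation}\label{eq:goal}
\tht\in\mathcal{S}_d .
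\end{equation}
For the accuracy required in~\cite{source}, the decision is an estimate $\hat\theta$, and it is acceptable if $\|(\theta-\hat\theta)D_\mathrm{des}^{1/2}\|_\mathrm{F}\leq1$. In dual control, the decision is a controller, and $\mathcal S_d$ is the set of models on which it meets the specification.

\subsection{Exploration strategy}
A \emph{strategy} chooses each input, the stopping time $T$ and the decision as deterministic functions of the past outputs. It is \emph{successful} if $T$ is bounded over all admissible pairs and \eqref{eq:goal} holds for each of them. Its cost is the supremum of $\sum_{k<T}\ell(u_k)$ over the admissible pairs, where $\ell:\mathcal U\to[0,\infty)$ is a given function. We require that $\ell(0)=0$ or that $\mathcal U$ is bounded. The main cases are the input energy, $\ell(u)=\|u\|^2$, and the duration under an amplitude constraint, $\ell\equiv1$. We define
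\[
J^*(\gamma):=\text{the infimum of the costs of all successful strategies},
\]
with $\inf\emptyset=\infty$.

\section{Preliminaries on non-falsified models and nominal experiments}\label{sec:prelim}
After $T$ steps, the set of non-falsified models~\cite{fogel} is
\[
\mathbf{\Theta}_T=\Big\{\theta\in\Pri:\ \sum_{k<T}\|y_k-\theta\phi_k\|^2\leq\gamma\Big\}.
\]
In the terminology of~\cite{informativity}, the data are informative for the goal if $\mathbf\Theta_T\subseteq\mathcal S_d$ for some $d$. A nominal design asks for this property only along the undisturbed trajectory of one known model.

\begin{defn}\label{def:nom}
Let $\bar\theta\in\Pri$, let $u$ be a finite input sequence, and let $\bar\phi_k$ be the regressors that $u$ generates for the parameter $\bar\theta$, $x_0=0$ and $w=0$. The pair $(u,d)$ is a \emph{nominal experiment for $\bar\theta$ at level $\gamma$} if
\begin{equation}\label{eq:nom}
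\sum_k\|(\theta-\bar\theta)\bar\phi_k\|^2>\gamma\qquad\text{for all }\theta\in\Pri\setminus\mathcal S_d .
\end{equation}
The \emph{nominal cost} of $\bar\theta$ is the infimum of $\sum_k\ell(u_k)$ over these pairs. Its supremum over $\bar\theta\in\Pri$ is denoted by $\Jn(\gamma)$.
\end{defn}

The nominal designer knows the outcome in advance, and only has to convince an observer who knows $\Pri$ and $\gamma$. For the accuracy goal, the classical excitation condition $\sum_k\bar\phi_k\bar\phi_k^\top\succeq\gamma D_\mathrm{des}$ is sufficient.

\begin{lem}\label{lem:lower}
For every $\gamma>0$, we have $\Jn(\gamma)\leq J^*(\gamma)$.
\end{lem}
\begin{pf}
Apply a successful strategy to $\bar\theta$ with $w=0$, and let $(u,d)$ be the result. Suppose that the sum in~\eqref{eq:nom} is at most $\gamma$ for some $\theta\in\Pri$. Then $\theta$ with the disturbance $w_k=(\bar\theta-\theta)\bar\phi_k$, extended by zero, is admissible and produces the same outputs. It thus leads to the same decision, so $\theta\in\mathcal S_d$. Hence, $(u,d)$ is a nominal experiment for $\bar\theta$. $\hfill\square$
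\end{pf}

\section{Targeted exploration}\label{sec:exploration}
In this section, we construct a successful strategy from nominal experiments at a level $\gamma_0\ll\gamma$. Section~\ref{sec:mismatch} shows that it suffices to find one model that predicts the response to its own nominal experiment. Certainty equivalence produces many models that do so on average (Section~\ref{sec:ce}). We reduce their number to $n$ (Section~\ref{sec:sparse}) and then select a single one (Section~\ref{sec:select}). Section~\ref{sec:main} combines these steps.

\subsection{A sufficient condition for the goal}\label{sec:mismatch}
For a finite sequence $z$ with $z_k=[\phi_k^\top\;y_k^\top]^\top$, define the seminorm
\[
\sn{z}:=\Big(\sum_k\max_{\theta\in\Pri}\|y_k-\theta\phi_k\|^2\Big)^{1/2}.
\]
Let $z^\theta(u,w)$ be the sequence generated by the parameter $\theta$ from $x_0=0$, and let $z^\theta(u):=z^\theta(u,0)$. We define
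\begin{equation}\label{eq:kappa}
\kappa:=\sup\frac{\sn{z^\theta(u,w)-z^\theta(u)}}{\|w\|},
\end{equation}
where the supremum is over $\theta\in\Pri$, all finite horizons, all inputs and all $w\neq0$. Let $(\Delta\phi,\Delta y)$ be the difference in the numerator. For any $\theta'\in\Pri$,
\[
\Delta y_k-\theta'\Delta\phi_k=w_k+(\theta-\theta')\Delta\phi_k .
\]
Hence, $\kappa$ measures how much larger a disturbance can appear when it is reconstructed with wrong models. Assumptions~\ref{a:prior} and~\ref{a:stable} give $1\leq\kappa<\infty$. For~\eqref{eq:lin},
\begin{equation}\label{eq:kappalin}
\kappa\leq1+\max_{A,A'}\|A-A'\|\cdot\max_{A}\max_{|\zeta|=1}\|(\zeta I-A)^{-1}\|,
\end{equation}
where $A$ and $A'$ range over the prior set. In particular, $\kappa=1$ if only $B$ is uncertain, however large this uncertainty is. The same holds for finite impulse response models.

Fix $\gamma_0\geq1$ and set $\xi:=\gamma_0^{1/4}$. A \emph{candidate} is a triple $(\bar\theta,u,d)$ such that $(u,d)$ is a nominal experiment for $\bar\theta$ at level $\gamma_0$. To \emph{run} it, we first apply zero inputs until the state has norm at most $\xi$. After this \emph{pause}, we apply $u$ and record the sequence $z$. We define
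\[
\sigma(\theta):=\sn{z^\theta(u)-z^{\bar\theta}(u)},\qquad
s:=\sn{z-z^{\bar\theta}(u)},\qquad
r(\theta):=\Big(\sum_k\|y_k-\theta\phi_k\|^2\Big)^{1/2},
\]
where the sum is over the recorded steps. The \emph{mismatch} $\sigma(\tht)$ is unknown, but it is the same for every run of the candidate. The \emph{score} $s$ is computed from the data of one run.

\begin{lem}\label{lem:run}
Let Assumptions~\ref{a:prior} and~\ref{a:stable} hold. There is a constant $c_1$, independent of $\gamma_0$ and of the candidate, such that for every run and every $\theta\in\Pri$:
\begin{enumerate}
\item[(i)] if $\sigma(\theta)\leq\sqrt{\gamma_0}$, then $\theta\in\mathcal S_d$;
\item[(ii)] $|s-\sigma(\theta)|\leq\kappa\,r(\theta)+c_1\xi$;
\item[(iii)] $\sigma(\theta)\leq\kappa\,r(\theta)+\kappa\,r(\bar\theta)+2c_1\xi$.
\end{enumerate}
\end{lem}
The proof is given in Appendix~\ref{app:run}. By (i), we need a candidate with a small mismatch. Its model $\bar\theta$ may be far from $\tht$.

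\subsection{Certainty-equivalent runs}\label{sec:ce}
In the first phase, run $t=1,\dots,N_1$ uses a candidate whose model is the constrained least-squares estimate
\begin{equation}\label{eq:ls}
\hat\theta_t:=\operatorname*{arg\,min}_{\theta\in\Pri}F_t(\theta),\qquad F_t(\theta):=\|\theta\|_\mathrm{F}^2+\sum_{j<t}r_j(\theta)^2 .
\end{equation}
The subscript of $r_t$ and $\sigma_t$ refers to run $t$. Let the columns of $\Phi_t$ be the regressors recorded in this run, and let $V_t:=I+\sum_{j<t}\Phi_j\Phi_j^\top$. We call run $t$ \emph{regular} if $\Phi_t\Phi_t^\top\preceq V_t$, and we denote the set of regular runs by $\mathcal R$.

\begin{lem}\label{lem:ls}
Let Assumption~\ref{a:prior} hold. At most $\log_2\det V_{N_1+1}$ runs are not regular, and every $\theta\in\Pri$ satisfies
\[
\sum_{t\in\mathcal R}r_t(\hat\theta_t)^2\leq2\|\theta\|_\mathrm{F}^2+2\sum_{t=1}^{N_1}r_t(\theta)^2 .
\]
\end{lem}
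The proof in Appendix~\ref{app:ls} is a potential argument of the kind used in online regression~\cite{azoury}. Lemmas~\ref{lem:run}(iii) and~\ref{lem:ls} show that most regular runs propose an acceptable decision once $N_1$ is a large multiple of $\kappa^2\gamma/\gamma_0$. However, they do not tell us which ones, and general decisions cannot be averaged.

\subsection{Reduction to $n$ candidates}\label{sec:sparse}
The residuals of run $t$ are determined by the $n\times n$ matrix
\begin{equation}\label{eq:Z}
Z_t:=\mathrm{diag}\Big(\sum_kz_kz_k^\top,\;r_t(\hat\theta_t)^2\Big)\succeq0 .
\end{equation}
Indeed, $r_t(\theta)^2=\tr\big([-\theta\;\;I\;\;0]\,Z_t\,[-\theta\;\;I\;\;0]^\top\big)$. The next lemma therefore selects $n$ runs whose residuals are small on average for all non-falsified models at once.

\begin{lem}\label{lem:sparse}
Let $Z_t\succeq0$, $t\in\mathcal R$, be a nonempty finite family of $n\times n$ matrices. There are $t_1,\dots,t_n\in\mathcal R$, not necessarily distinct, such that
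\begin{equation}\label{eq:sparse}
\frac1n\sum_{i=1}^nZ_{t_i}\preceq\frac{4}{|\mathcal R|}\sum_{t\in\mathcal R}Z_t .
\end{equation}
\end{lem}
This is the upper-barrier half of the sparsification method of~\cite{bss,silva}. Appendix~\ref{app:sparse} gives the greedy construction for completeness.

\subsection{Selection of one candidate}\label{sec:select}
The second phase applies the successive rejects rule of~\cite{audibert} to new runs. Fix integers $1\leq m_n\leq\dots\leq m_2$. At stage $j=n,n-1,\dots,2$, there are $j$ candidates left. Each is run until it has $m_j$ scores, and one with the largest mean score is discarded. The following deterministic bound is the source of the sharp constant in~\eqref{eq:intro}.

\begin{lem}\label{lem:select}
Let the $l$th score of candidate $i$ be $\sigma_i+\varepsilon_{i,l}$, and let $\|\varepsilon\|^2$ be the sum of $\varepsilon_{i,l}^2$ over all runs that are made. The remaining candidate $i^*$ satisfies
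\[
\sigma_{i^*}\leq\frac1n\sum_{i=1}^n\sigma_i+\|\varepsilon\|\Big(\sum_{j=2}^n\frac{1}{j(j-1)m_j}\Big)^{1/2}.
\]
\end{lem}
\begin{pf}
Relabel the candidates so that $j$ is discarded at stage $j$ and $i^*=1$. Let $\mu_j$ be the mean of $\sigma_1,\dots,\sigma_j$. For $i\leq j$, let $\bar\varepsilon_{i,j}$ be the mean of $\varepsilon_{i,1},\dots,\varepsilon_{i,m_j}$. Candidate $j$ has the largest mean score at stage $j$, so
\[
\mu_{j-1}-\mu_j=\frac{\mu_{j-1}-\sigma_j}{j}\leq\frac1j\Big(\bar\varepsilon_{j,j}-\frac1{j-1}\sum_{i<j}\bar\varepsilon_{i,j}\Big)=\langle h_j,\varepsilon\rangle .
\]
Here, $h_j(j,l)=1/(jm_j)$ and $h_j(i,l)=-1/(j(j-1)m_j)$ for $i<j$ and $l\leq m_j$, and all other entries vanish. Thus, $\|h_j\|^2=1/(j(j-1)m_j)$.

The vectors $h_j$ are orthogonal, although the stages share their data. To see this, let $j'<j$ and fix $l$. The vector $h_{j'}(\cdot,l)$ is supported on $\{1,\dots,j'\}$ and sums to zero, while $h_j(\cdot,l)$ is constant on this set. Summing over $j$ now gives
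\[
\mu_1-\mu_n\leq\Big\langle\sum_jh_j,\varepsilon\Big\rangle\leq\|\varepsilon\|\Big(\sum_j\|h_j\|^2\Big)^{1/2},
\]
which is the claim. $\hfill\square$
\end{pf}

\subsection{Exploration algorithm and main result}\label{sec:main}
Algorithm~\ref{alg:main} summarizes the strategy. The parameter $\beta$ sets the number of runs and is specified in~\eqref{eq:beta}.

\begin{algorithm}
\caption{Certainty-equivalent targeted exploration}\label{alg:main}
\begin{algorithmic}[1]
\State Specify the level $\gamma_0$ and the parameter $\beta$.
\For{$t=1,\dots,N_1:=\lceil5\beta\rceil$}
\State Compute $\hat\theta_t$ from~\eqref{eq:ls}, and run a nominal experiment for $\hat\theta_t$ at level $\gamma_0$.
\EndFor
\State Choose regular runs $t_1,\dots,t_n$ that satisfy~\eqref{eq:sparse}, and keep their candidates.
\For{$j=n,\dots,2$}
\State Run each remaining candidate until it has $m_j:=\lceil\beta/(j-1)\rceil$ scores from this loop.
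\State Discard a candidate with the largest mean score.
\EndFor
\State Return the decision of the remaining candidate.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{a:noise}, \ref{a:prior} and~\ref{a:stable} hold, and let $\Lambda:=\kappa^2(6+\ln n)^2$. For every goal,
\begin{equation}\label{eq:mainrate}
\limsup_{\gamma\to\infty}\frac{J^*(\gamma)}{\gamma}\;\leq\;\Lambda\,\liminf_{\gamma\to\infty}\frac{\Jn(\gamma)}{\gamma}.
\end{equation}
If $f$ and $\phi$ are linear, $\mathcal U=\R^{n_\mathrm u}$ and $\ell(u)=\|u\|^2$, then for every goal and every $\gamma>0$,
\begin{equation}\label{eq:mainlin}
\Jn(\gamma)\leq J^*(\gamma)\leq\Lambda\,\Jn(\gamma).
\end{equation}
\end{thm}
The proof is given in Appendix~\ref{app:main}. The decay rate and the conditioning of the regressors affect the pauses and the number of irregular runs. Both contribute negligibly to the cost when $1\ll\gamma_0\ll\gamma$.

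Bounded nonlinearities, as in the example of~\cite{source}, lead to a bound $\gamma=WT$ that grows with the duration. With bounded inputs, the question is then which disturbance power $W$ can be tolerated at all.

\begin{cor}\label{cor:power}
Let Assumptions~\ref{a:noise}, \ref{a:prior} and~\ref{a:stable} hold, let $\mathcal U$ be bounded, and let $\ell\equiv1$. Define $W_\mathrm{nom}:=1/\liminf_{\gamma\to\infty}(\Jn(\gamma)/\gamma)\in[0,\infty]$. If $0<W<W_\mathrm{nom}/\Lambda$, then for all large $T$ some strategy of duration at most $T$ is successful for $\gamma=WT$. If $W>W_\mathrm{nom}$, then for all large $T$ no such strategy exists.
\end{cor}
\begin{pf}
In the first case, \eqref{eq:mainrate} gives $J^*(WT)<T$ for large $T$. In the second case, Lemma~\ref{lem:lower} gives $J^*(WT)>T$ for large $T$. $\hfill\square$
\end{pf}

For many estimation goals, the first phase suffices and the dimension disappears.

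\begin{prop}\label{prop:helly}
Suppose that a subset of $\Pri$ lies in a single set $\mathcal S_d$ whenever any $h$ of its points, not necessarily distinct, do. Then Theorem~\ref{thm:main} also holds with $\Lambda=6h\kappa^2$.
\end{prop}
The proof is given in Appendix~\ref{app:helly}. The hypothesis holds with $h=2$ if each model has a unique acceptable decision, as in fault diagnosis. It also holds with $h=2$ if real functions of $\theta$, such as physical parameters, are each to be estimated within a given tolerance.

\begin{rem}[Non-convex prior sets]
A compact prior set may be replaced by its convex hull if every decision is declared acceptable for the added models. This leaves $J^*$ unchanged, since a strategy can be stopped before it exceeds its bound on cost or duration. Theorem~\ref{thm:main} then applies, with Assumption~\ref{a:stable}, $\kappa$ and $\Jn$ referring to the hull. The hull cannot be avoided. Let $A=0$ and $B\in\{e_ie_i^\top:i=1,\dots,M\}$, and let the goal be to name $i$. Each of these models has nominal energy at most $\gamma$. However, the response $x\equiv0$ leaves two models non-falsified unless the input energy exceeds $(M-1)\gamma$.
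\end{rem}

\subsection{Discussion}
\textit{Summary:} Algorithm~\ref{alg:main} needs no robust input design. Besides nominal designs, it uses constrained least squares, a greedy selection among $n\times n$ matrices, and the seminorm $\sn{\cdot}$. For the ellipsoidal prior set $\|(\theta-\hat\theta_0)D_0^{1/2}\|_\mathrm{F}\leq1$ of~\cite{source}, the maximum in this seminorm equals $\|y_k-\hat\theta_0\phi_k\|+\|D_0^{-1/2}\phi_k\|$. The guarantee holds along a single trajectory, with transients taken into account.

\textit{Limitations:} All prior models must be stable, and the comparison is with the most expensive model in the prior set. The nominal problem may itself be computationally hard. For nonlinear systems or constrained inputs, the bound is asymptotic in $\gamma$. When only energy is charged, the experiment may be long.

\textit{Related works:} The comparison between finding an answer and verifying it goes back to query learning~\cite{hegedus}. The pattern of estimating online, designing for the estimate and then testing candidates appears in interactive decision making~\cite{foster}. In both theories, the overhead grows essentially like the logarithm of the number of models, which corresponds to the number of parameters. Here, this term becomes negligible because one run is small compared with the disturbance budget. That several acceptable answers complicate exploration was observed for bandits in~\cite{degenne}. A squared logarithm is known for selecting a good arm from an infinite stochastic reservoir~\cite{grossman,gong}, with a sharp constant in~\cite{gong}. Lemma~\ref{lem:select} and the slowly decaying response in Appendix~\ref{app:lower} are deterministic counterparts of that phenomenon. Our contribution is to reduce every goal for the dynamical system~\eqref{eq:sys} to such a selection among only $n$ candidates, and to identify $\kappa^2$ as the exact further loss in the worst case.

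\textit{Application to dual control:} Let $\mathcal D$ be any class of controllers, and let $\mathcal S_d$ be the set of models on which $d$ meets a specification. The specification may depend on the model, e.g., near-optimality. Then $J^*$ is the least exploration cost over \emph{all} methods that return such a controller with certainty. Algorithm~\ref{alg:main} attains it up to the factor $\Lambda$, in the sense of Theorem~\ref{thm:main}, without translating the specification into an accuracy matrix $D_\mathrm{des}$.

\section{Examples}\label{sec:examples}
The following analytical examples show that Theorem~\ref{thm:main} cannot be improved to leading order. All of them have the form~\eqref{eq:lin}, with unconstrained inputs and $\ell(u)=\|u\|^2$.

\textit{Problem setup:} The first two examples have $M$ states and $M$ inputs, so that $n=3M+1$. The decision is an index $i\in\{1,\dots,M\}$. We take $M$ large and set $\eta:=1/\ln M$.

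In \emph{loop selection}, the prior set is an ellipsoid of the form used in~\cite{source},
\begin{equation}\label{eq:ex1}
\frac{\|A\|_\mathrm{F}^2}{\eta^2}+\frac{\|B-I\|_\mathrm{F}^2}{\eta M}\leq1 .
\end{equation}
The index $i$ is acceptable if $e_i^\top(I-A)^{-1}Be_i>0$. This is the condition under which slow negative integral feedback from state $i$ to input $i$ is stable. By~\eqref{eq:kappalin}, $\kappa\leq1+2\eta/(1-\eta)$, which tends to one.

In \emph{channel selection}, we fix $\bar\kappa\geq1$ and set $\alpha:=1-1/\bar\kappa$. The prior set is
\begin{equation}\label{eq:ex2}
A=\alpha\,\mathrm{diag}(a_i),\quad B=\mathrm{diag}(b_i),\quad a_i,b_i\in[0,1],\quad\sum_{i=1}^M(2-a_i-b_i)\leq\eta M .
\end{equation}
The index $i$ is acceptable if row $i$ of $[A\;B]$ is nonzero. By~\eqref{eq:kappalin}, $\kappa\leq1+\alpha/(1-\alpha)=\bar\kappa$.

\textit{Sharpness and comparison with predetermined inputs:}
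\begin{thm}\label{thm:lower}
Let $\gamma>0$ and $M\to\infty$.
\begin{enumerate}
\item[(i)] For channel selection with fixed $\bar\kappa$, we have $\Jn(\gamma)\leq(1+o(1))\gamma/\bar\kappa^2$ and $J^*(\gamma)\geq(1-o(1))\gamma\ln^2n$.
\item[(ii)] For loop selection, we have $\Jn(\gamma)\leq(1+o(1))\gamma$ and $J^*(\gamma)\geq(1-o(1))\gamma\ln^2n$. Moreover, every successful strategy with a predetermined input uses more energy than $(M/\ln M-1)\gamma$.
\end{enumerate}
\end{thm}
The proof is given in Appendix~\ref{app:lower}. Together with Theorem~\ref{thm:main}, part (i) yields
\[
J^*(\gamma)/\Jn(\gamma)=(1+o(1))\,\bar\kappa^2\ln^2n .
\]
Part (ii) shows that the squared logarithm already occurs for an ellipsoidal prior set and a standard control task. On this task, multi-sine and all other predetermined inputs need almost linearly more energy than Algorithm~\ref{alg:main}.

\textit{Role of the gain $\kappa$:} One might suspect that $\kappa^2$ appears only because the nominal design ignores the effect of disturbances on the trajectory. In fact, a factor of order $\kappa^2$ remains against a designer who knows the system but must cope with the disturbances.

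\begin{prop}\label{prop:kappa}
For every integer $K\geq1$, there are a prior set for~\eqref{eq:lin} and a goal such that Assumptions~\ref{a:prior} and~\ref{a:stable} hold, $\kappa\leq3K+5$ and $J^*(\gamma)\geq K^2\gamma/2$. Yet, for each $\bar\theta\in\Pri$, some input of energy $10\gamma$ yields informative data on $\bar\theta$ for all disturbances with $\|w\|^2\leq\gamma$.
\end{prop}
The proof is given in Appendix~\ref{app:kappa}.

\section{Conclusion}
For a compact convex prior set of stable linear models, the energy needed for any exploration goal under energy-bounded disturbances is determined by the nominal design problem up to the factor $\kappa^2(6+\ln n)^2$. This factor is sharp to leading order in $n$. For large disturbance energies, it also applies to the nonlinear systems of Assumption~\ref{a:stable} and to constrained inputs. The strategy is certainty equivalence followed by a selection among $n$ candidates. Prior sets that no single feedback stabilizes, and costs that penalize the state during exploration, are not covered and remain open.

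\appendix

\section{Proof of Lemma~\ref{lem:run}}\label{app:run}
\begin{pf}
Let $(\Delta\phi,\Delta y)=z^\theta(u)-z^{\bar\theta}(u)$. Then $\Delta y_k-\theta\Delta\phi_k=(\theta-\bar\theta)\bar\phi_k$, so the sum in~\eqref{eq:nom} is at most $\sigma(\theta)^2$. This proves (i).

For any $\theta\in\Pri$, the recorded sequence $z$ is a trajectory with parameter $\theta$, input $u$ and disturbance $w^\theta_k:=y_k-\theta\phi_k$. Its initial state has norm at most $\xi$, and $\|w^\theta\|=r(\theta)$. The trajectory $z^\theta(u,w^\theta)$ has the same parameter, input and disturbance, but starts at the origin. The difference of these two trajectories satisfies $\Delta y_k-\theta'\Delta\phi_k=(\theta-\theta')\Delta\phi_k$ for all $\theta'\in\Pri$, and $\|\Delta x_k\|\leq c_\mathrm{s}\rho^k\xi$ by~\eqref{eq:iss}. Since $\Pri$ is bounded and $\phi$ is Lipschitz, we get $\sn{z-z^\theta(u,w^\theta)}\leq c_1\xi$. With~\eqref{eq:kappa}, this gives
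\[
\sn{z-z^\theta(u)}\leq\kappa\,r(\theta)+c_1\xi .
\]
The triangle inequality yields (ii). Applying (ii) to both $\theta$ and $\bar\theta$, and using $\sigma(\bar\theta)=0$, yields (iii). $\hfill\square$
\end{pf}

\section{Proof of Lemma~\ref{lem:ls}}\label{app:ls}
\begin{pf}
If run $t$ is not regular, then $V_t^{-1/2}\Phi_t\Phi_t^\top V_t^{-1/2}$ has an eigenvalue larger than one, so $\det V_{t+1}>2\det V_t$. The determinant never decreases and $V_1=I$, which proves the first claim.

Let $\theta\in\Pri$ and $\Delta:=\theta-\hat\theta_t$. The function $F_t$ is quadratic, and $\hat\theta_t$ minimizes it over a convex set. Hence, $F_t(\theta)\geq F_t(\hat\theta_t)+\tr(\Delta V_t\Delta^\top)$. For a regular run, it follows that
\[
F_{t+1}(\theta)\geq F_t(\hat\theta_t)+\|\Delta\Phi_t\|_\mathrm{F}^2+r_t(\theta)^2\geq F_t(\hat\theta_t)+\tfrac12r_t(\hat\theta_t)^2,
\]
because $r_t(\hat\theta_t)\leq r_t(\theta)+\|\Delta\Phi_t\|_\mathrm{F}$. Thus, $\min_{\Pri}F_t$ grows by at least $\frac12r_t(\hat\theta_t)^2$ in a regular run. It is nonnegative and does not decrease in the other runs. Summing gives $\sum_{t\in\mathcal R}r_t(\hat\theta_t)^2\leq2F_{N_1+1}(\theta)$. $\hfill\square$
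\end{pf}

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}
\begin{pf}
If the mean of the $Z_t$ is zero, there is nothing to prove. Otherwise, we restrict to its range and apply a congruence, so that the mean is an identity matrix of size at most $n$. Let $\lambda_i:=2n+2i$ and $S_i:=Z_{t_1}+\dots+Z_{t_i}$. We choose the indices so that
\begin{equation}\label{eq:barrier}
S_i\prec\lambda_iI,\qquad\tr\big((\lambda_iI-S_i)^{-1}\big)\leq\tfrac12 .
\end{equation}
This holds for $S_0=0$. Suppose that it holds for $i$, and let $X:=(\lambda_{i+1}I-S_i)^{-1}$. Since $1/a\geq1/(a+2)+2/(a+2)^2$ for $a>0$, we have $\tr X+2\tr X^2\leq\frac12$. The mean over $t$ of
\[
\tr(XZ_t)+\frac{\tr(X^2Z_t)}{2\tr X^2}
\]
is $\tr X+\frac12<1$. Choose $t=t_{i+1}$ for which this quantity is less than one, and write $Z_t=GG^\top$. Then $\|G^\top XG\|\leq\tr(XZ_t)<1$, so $S_{i+1}\prec\lambda_{i+1}I$. By the Woodbury identity,
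\[
\tr\big((X^{-1}-GG^\top)^{-1}\big)\leq\tr X+\frac{\tr(X^2Z_t)}{1-\tr(XZ_t)}\leq\tr X+2\tr X^2\leq\tfrac12 .
\]
Hence, \eqref{eq:barrier} holds for $i+1$. For $i=n$, we obtain $S_n\prec4nI$. $\hfill\square$
\end{pf}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{pf}
We may assume that the right-hand side of~\eqref{eq:mainrate} is finite. Let $H:=H_n$, $c_0:=\max_{\Pri}\|\theta\|_\mathrm{F}^2$ and $c_2:=c_1(H+3)$. Fix $\gamma_0\geq1$ such that $\sqrt{\gamma_0}>c_2\xi$ and $J_0:=\Jn(\gamma_0+1)+1$ is finite. Below, $c$ denotes constants that depend on neither $\gamma_0$ nor $\gamma$, and $C$ denotes constants that may depend on $\gamma_0$. Neither depends on the admissible pair.

\textbf{Part I (a finite list of experiments).} Each $\bar\theta\in\Pri$ has a nominal experiment at level $\gamma_0+1$ with cost at most $J_0$. For a fixed input, the sum in~\eqref{eq:nom} is uniformly continuous in $(\theta,\bar\theta)\in\Pri\times\Pri$. The same experiment is therefore nominal at level $\gamma_0$ for all models in a neighborhood of $\bar\theta$. By compactness, a finite list of experiments, each of cost at most $J_0$, serves all of $\Pri$. We apply Algorithm~\ref{alg:main} with this list and
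\begin{equation}\label{eq:beta}
\beta:=\frac{\kappa^2(H+4)(\gamma+c_0)}{(\sqrt{\gamma_0}-c_2\xi)^2}.
\end{equation}
The second phase makes $N_2=m_2+\sum_{j=2}^nm_j\leq(H+1)\beta+n$ runs. The total number of runs is thus
\begin{equation}\label{eq:N}
N=N_1+N_2\leq(H+6)\beta+n+1 .
\end{equation}

\textbf{Part II (duration and cost).} Let $\bar u$ be the largest input norm in the list. We apply~\eqref{eq:iss} with the zero trajectory as the second trajectory. At the end of a run, the state $x'$ satisfies $\|x'\|\leq c(\xi+\bar u+r(\tht))$. Suppose that the following pause has lasted $P$ steps, with disturbance $w'$. The state has norm larger than $\xi$ in each of these steps, so Young's convolution inequality gives $P\xi^2\leq c(\|x'\|^2+\|w'\|^2)$. Hence, all pauses together last at most
\[
c\,\big(N(\xi^2+\bar u^2)+\gamma\big)/\xi^2
\]
steps, and the duration is bounded. If $\ell(0)=0$, the pauses cost nothing. Otherwise, $\mathcal U$ is bounded and $\bar u\leq c$. In both cases, the cost of the strategy is at most
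\begin{equation}\label{eq:cost}
N(J_0+c)+c\gamma/\sqrt{\gamma_0}.
\end{equation}

\textbf{Part III (the decision is acceptable).} Let $\gamma_1$ and $\gamma_2$ be the sums of $r(\tht)^2$ over the runs of the first and second phase, so that $\gamma_1+\gamma_2\leq\gamma$. By Assumption~\ref{a:stable} and the finiteness of the list, $\|\Phi_t\|_\mathrm{F}\leq C(1+r_t(\tht))$. Hence, $\det V_{N_1+1}\leq(C(N_1+\gamma))^{n_\phi}$, and Lemma~\ref{lem:ls} gives
\begin{equation}\label{eq:regular}
|\mathcal R|\geq N_1-C\ln\gamma
\end{equation}
for large $\gamma$. Since $\beta$ grows linearly in $\gamma$, we have $|\mathcal R|\geq4.7\beta$ and $\beta\geq n$ for all large $\gamma$. By~\eqref{eq:Z}, \eqref{eq:sparse} and Lemma~\ref{lem:ls},
\[
\frac1n\sum_ir_{t_i}(\tht)^2\leq\frac{4\gamma_1}{|\mathcal R|},\qquad
\frac1n\sum_ir_{t_i}(\hat\theta_{t_i})^2\leq\frac{8(\gamma_1+c_0)}{|\mathcal R|}.
\]
Lemma~\ref{lem:run}(iii) and $(2+2\sqrt2)^2/4.7<5$ now yield
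\[
\frac1n\sum_i\sigma_{t_i}(\tht)\leq\kappa\sqrt{\frac{5(\gamma_1+c_0)}{\beta}}+2c_1\xi .
\]
We apply Lemma~\ref{lem:select} with $\sigma_i=\sigma_{t_i}(\tht)$. By Lemma~\ref{lem:run}(ii) and $N_2\leq(H+2)\beta$,
\[
\|\varepsilon\|\leq\kappa\sqrt{\gamma_2}+c_1\xi\sqrt{(H+2)\beta}.
\]
Moreover, $\sum_{j=2}^n1/(j(j-1)m_j)\leq(H-1)/\beta$ and $(H-1)(H+2)\leq(H+1)^2$. The mismatch $\sigma^*$ of the remaining candidate therefore satisfies
\begin{align*}
\sigma^*&\leq\frac{\kappa}{\sqrt\beta}\Big(\sqrt{5(\gamma_1+c_0)}+\sqrt{(H-1)\gamma_2}\Big)+c_2\xi\\
&\leq\kappa\sqrt{\frac{(H+4)(\gamma+c_0)}{\beta}}+c_2\xi=\sqrt{\gamma_0},
\end{align*}
by the Cauchy--Schwarz inequality and~\eqref{eq:beta}. By Lemma~\ref{lem:run}(i), the strategy is successful for all large $\gamma$.

\textbf{Part IV (limits).} From~\eqref{eq:beta}, \eqref{eq:N} and~\eqref{eq:cost},
\[
\limsup_{\gamma\to\infty}\frac{J^*(\gamma)}\gamma\leq\kappa^2(H+4)(H+6)\,\frac{\Jn(\gamma_0+1)+c}{(\sqrt{\gamma_0}-c_2\gamma_0^{1/4})^2}+\frac{c}{\sqrt{\gamma_0}} .
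\]
Let $\gamma_0+1\to\infty$ along a sequence that attains the limit inferior in~\eqref{eq:mainrate}. Since $(H+4)(H+6)\leq(H+5)^2\leq(6+\ln n)^2$, this proves~\eqref{eq:mainrate}.

In the linear case with energy cost, multiplying all signals by $\sqrt\gamma$ maps strategies and nominal experiments at level one to those at level $\gamma$, and conversely. Hence, $J^*(\gamma)=\gamma J^*(1)$ and $\Jn(\gamma)=\gamma\Jn(1)$. Now \eqref{eq:mainlin} follows from~\eqref{eq:mainrate} and Lemma~\ref{lem:lower}. $\hfill\square$
\end{pf}

\section{Proof of Proposition~\ref{prop:helly}}\label{app:helly}
\begin{pf}
We use the list from Appendix~\ref{app:main} and perform only the first phase, with $N_1=\lceil6h\kappa^2\gamma/\gamma_0\rceil$. The bounds~\eqref{eq:cost} and~\eqref{eq:regular} remain valid with $N=N_1$. By Lemmas~\ref{lem:run}(iii) and~\ref{lem:ls}, every $\theta\in\mathbf\Theta_T$ satisfies
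\[
\Big(\frac1{|\mathcal R|}\sum_{t\in\mathcal R}\sigma_t(\theta)^2\Big)^{1/2}\leq(1+\sqrt2)\,\kappa\sqrt{\frac{\gamma+c_0}{|\mathcal R|}}+2c_1\xi .
\]
Since $(1+\sqrt2)^2<6$, the right-hand side is at most $\sqrt{\gamma_0/h}$ if first $\gamma_0$ and then $\gamma$ is large. For any $\theta_1,\dots,\theta_h\in\mathbf\Theta_T$, some $t\in\mathcal R$ then has $\sum_i\sigma_t(\theta_i)^2\leq\gamma_0$. By Lemma~\ref{lem:run}(i), its decision is acceptable for all $h$ models. The hypothesis gives $\mathbf\Theta_T\subseteq\mathcal S_d$ for some $d$, which we return. The limits are taken as in Part~IV of Appendix~\ref{app:main}. $\hfill\square$
\end{pf}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{pf}
Superscripts denote components of vectors.

\textbf{Part I (nominal costs).} For a model $\bar\theta$ in~\eqref{eq:ex2}, some $i$ has $\bar a_i,\bar b_i\geq1-\eta$. Apply the constant input $ve_i$ with $v>0$. Then $\bar x^i_k$ converges to a limit of at least $(1-\eta)v/(1/\bar\kappa+\eta)$. For a model whose row $i$ vanishes, the sum in~\eqref{eq:nom} is at least $\sum_k(\bar x^i_{k+1})^2$. Long inputs therefore give
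\[
\Jn(\gamma)\leq\gamma\Big(\frac{1/\bar\kappa+\eta}{1-\eta}\Big)^2 .
\]
For a model $\bar\theta$ in~\eqref{eq:ex1}, some $i$ has $\|\bar Be_i-e_i\|\leq\sqrt\eta$. Apply the single input $u_0=\sqrt\gamma\,e_i/(1-2\sqrt\eta)$. Every non-falsified model has $\|(B-\bar B)e_i\|\leq1-2\sqrt\eta$, and hence $\|Be_i-e_i\|\leq1-\sqrt\eta$. Since $\|A\|\leq\eta$,
\[
e_i^\top(I-A)^{-1}Be_i\geq\sqrt\eta-\frac{2\eta}{1-\eta}>0
\]
for large $M$. Thus, $\Jn(\gamma)\leq\gamma/(1-2\sqrt\eta)^2$.

\textbf{Part II (adaptive strategies).} We treat both examples at once, with $\bar\kappa=1$ and $\alpha=0$ for loop selection. Define
\[
s_0:=\frac{\gamma\ln^4M}{M},\quad s_1:=\frac{\eta\gamma}{\bar\kappa^2},\quad L:=\ln\frac{s_1}{s_0},\quad E:=(1-\eta)\gamma L^2 .
\]
Then $L=(1-o(1))\ln M$ and $0<L\leq\ln M$ for large $M$. Suppose that a successful strategy has cost at most $E$. We stop it, with an arbitrary decision, whenever it would exceed this energy or its bound on the duration. This does not change its behavior on admissible pairs.

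Let $g(s)=1$ for $s\leq s_0$, $g(s)=\ln(s_1/s)/L$ for $s_0\leq s\leq s_1$, and $g(s)=0$ for $s\geq s_1$. Let $E_{i,k}:=\sum_{j<k}(u_j^i)^2$. Let $g_{i,k}$ be the mean of $g$ over $[E_{i,k},E_{i,k+1}]$, with $g_{i,k}=0$ if $u_k^i=0$. We answer the strategy with
\[
x^i_{k+1}=\alpha x^i_k+g_{i,k}u^i_k .
\]
The strategy stops with channel energies $E_i$, $\sum_iE_i\leq E$, and returns an index $i^*$. Define a model by $A=\alpha\,\mathrm{diag}(a_i)$ and $B=\mathrm{diag}(b_i)$ as follows. Set $a_{i^*}=b_{i^*}=0$. For $i\neq i^*$, set $a_i=1$ and let $b_i$ be the mean of $g$ over $[0,E_i]$, with $b_i=1$ if $E_i=0$. The index $i^*$ is not acceptable for this model. It remains to show that the model and its residual form an admissible pair.

At most $E/s_0\leq\eta^2M$ channels have $E_i>s_0$, and all other channels $i\neq i^*$ have $b_i=1$. Hence, both $\sum_i(2-a_i-b_i)$ and $\|B-I\|_\mathrm{F}^2$ are at most $2+\eta^2M\leq\eta M$ for large $M$. The model thus lies in the prior set.

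For $i\neq i^*$ with $E_i>0$, Jensen's inequality bounds the residual energy of channel $i$ by
\[
\sum_k(g_{i,k}-b_i)^2(u^i_k)^2\leq\int_0^{E_i}(g(s)-b_i)^2\,\mathrm ds=E_i\operatorname{Var}\big(g(E_iU)\big)\leq\frac{E_i}{L^2},
\]
where $U$ is uniformly distributed on $(0,1)$. The last step holds because $g$ is $1/L$-Lipschitz as a function of $\ln s$, and $\operatorname{Var}(\ln U)=1$. The residual energy of channel $i^*$ is
\[
\sum_k(x^{i^*}_{k+1})^2\leq\bar\kappa^2\sum_kg_{i^*,k}^2(u^{i^*}_k)^2\leq\bar\kappa^2\int_0^\infty g(s)^2\,\mathrm ds\leq\bar\kappa^2s_1=\eta\gamma .
\]
The total is at most $E/L^2+\eta\gamma=\gamma$. An admissible pair therefore produces exactly these data and an unacceptable decision, which is a contradiction. Hence, $J^*(\gamma)\geq E=(1-o(1))\gamma\ln^2n$.

\textbf{Part III (predetermined inputs).} In loop selection, fix an input of energy at most $(\eta M-1)\gamma$. At most $\eta M-1$ channels receive more energy than $\gamma$. Let $A=0$ and $B=\mathrm{diag}(b_i)$, with $b_i=0$ on these channels and $b_i=1$ on the others. This model lies in~\eqref{eq:ex1}. With $w=0$, a successful strategy must return a channel $i^*$ that received energy at most $\gamma$. Changing $b_{i^*}$ to zero gives a non-falsified model in~\eqref{eq:ex1} for which $i^*$ is not acceptable. Hence, the strategy is not successful. $\hfill\square$
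\end{pf}

\section{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}
\begin{pf}
Take $M=K^3$ decoupled channels. Channel $i$ has one input and four states, with undisturbed dynamics
\[
x^{i,1}_{k+1}=u^i_k,\quad x^{i,2}_{k+1}=0,\quad x^{i,3}_{k+1}=x^{i,1}_k+a_ix^{i,2}_k,\quad x^{i,4}_{k+1}=b_ix^{i,3}_k .
\]
The prior set is given by $a_i\in[0,K]$, $\sum_ia_i\leq M$ and $b_i\in[-1,1]$. It is compact and convex, and every $A$ is nilpotent. A decision $(i,\nu)$ with $\nu\in\{-1,1\}$ is acceptable if $b_i\neq-\nu$. A disturbance $w$ changes the second states by at most $\|w\|$ in norm, and the third states by at most $(K+2)\|w\|$. Hence, $\kappa\leq1+K+2(K+2)=3K+5$.

For a known model, choose $i$ with $\bar a_i\leq1$ and $\nu$ with $\nu\bar b_i\geq0$. Apply $u_0=\sqrt{10\gamma}\,e_i$ and $u_1=u_2=0$. A model with $b_i=-\nu$ has the residual $(\bar b_i+\nu)x^{i,3}_2+w_2^{i,4}$ in the fourth state at time $2$. Its magnitude is at least
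\[
\sqrt{10\gamma}-|w_0^{i,1}|-|w_0^{i,2}|-|w_1^{i,3}|-|w_2^{i,4}|\geq(\sqrt{10}-2)\sqrt\gamma>\sqrt\gamma .
\]
All such models are falsified, so the data are informative.

Now suppose that a successful strategy has cost at most $E=K^2\gamma/2$, and truncate it as in Appendix~\ref{app:lower}. We answer with
\[
x^{i,1}_{k+1}=u^i_k,\qquad x^{i,3}_{k+1}=x^{i,1}_k+Kx^{i,2}_k,\qquad x^{i,4}_{k+1}=0 .
\]
We set $x^{i,2}_{k+1}=-u^i_k/K$ if $\sum_{j\leq k}(u_j^i)^2>\gamma/2$, and $x^{i,2}_{k+1}=0$ otherwise. The input is thus cancelled from the step at which its energy crosses $\gamma/2$, so $\sum_k(x^{i,3}_k)^2\leq\gamma/2$ for every $i$.

Let $(i^*,\nu)$ be the decision. Set $a_i=K$ on the channels that cross the threshold, of which there are at most $K^2$, and $a_i=0$ on the others. Set $b_{i^*}=-\nu$ and $b_i=0$ for $i\neq i^*$. This model lies in the prior set. Its residual vanishes in the first and third states. The residual energy is at most $E/K^2=\gamma/2$ in the second states and at most $\gamma/2$ in the fourth states. The model is therefore non-falsified, but the decision is not acceptable for it. This contradiction shows that $J^*(\gamma)\geq K^2\gamma/2$. $\hfill\square$
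\end{pf}

\end{document}
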